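# Convergence and almost sure divergence of a randomized double-proximal augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double-proximal augmented Lagrangian method of Bai, Rao, Han and Sun has a multi-block version with independent subproblems. We ask how small the proximal parameter $\tau$, and how large the dual stepsize $\gamma$, can be when each iteration updates only one of $p\ge2$ blocks, chosen uniformly at random. For $\gamma<2/(p-1)$, let $\tau_*=(2+\gamma)/(4-2(p-1)\gamma)$. On separable convex problems with linear equality constraints and a saddle point, we prove almost sure convergence and an $\mathcal O(1/T)$ ergodic rate when $\tau>\tau_*$ and $\gamma\le 2/(2p-1)$. For quadratic objectives, $\tau>\tau_*$ suffices for all $\gamma<2/(p-1)$. For every $\tau<\tau_*$, we construct a nonsingular linear system on which the iterates diverge with probability one from an open set of starting points. We also show that some $\tau$ works for all of these convex problems if and only if $\gamma<2/(p-1)$. In particular, on equality constrained problems with this sampling, the standard stepsize bound of the stochastic primal-dual hybrid gradient method can be enlarged by the factor $(2p+2)/(2p+1)$, and by no larger factor.

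**Keywords:** convex optimization, augmented Lagrangian method, randomized block update, optimal proximal parameter, almost sure convergence

**Mathematics Subject Classification:** 65K10, 90C15, 90C25

## 1 Introduction

We study the block-separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^p\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^pA_ix_i=b\Big\},\qquad p\ge 2, \tag{1}$$

where each $\theta_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$. A constraint $x_i\in\mathbb X_i$ is included in $\theta_i$ as an indicator function. Two instances are the following.

- *Example 1.* With convex quadratic $\theta_i$, (1) is an equality constrained quadratic program. The case $\theta=0$ is a linear system.
- *Example 2.* With $\theta_i=\|\cdot\|_1$, (1) is basis pursuit with the columns of $A$ split into $p$ groups.

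We assume that the set $\Omega^*$ of saddle points, that is, of pairs $w^*=(x^*,\lambda^*)$ with $A^\top\lambda^*\in\partial\theta(x^*)$ and $Ax^*=b$, is nonempty.

### 1.1 Notations and definitions

The Euclidean and spectral norms are written $\|\cdot\|$. The symbols $\mathbf I$, $\mathbf 1$ and $\otimes$ stand for an identity matrix, the all-ones vector and the tensor product. For weights $r_i>0$, put $\langle x,u\rangle_r=\sum_ir_i\langle x_i,u_i\rangle$ and $\|x\|_r^2=\langle x,x\rangle_r$. For any sequence, $\Delta u^k=u^{k+1}-u^k$. We write $w^k=(x^k,\lambda^k)$ and $e^k=Ax^k-b$. Finally, $\mathbb E_k$ is the expectation conditional on the first $k$ random choices.

### 1.2 Related work

Bai, Rao, Han and Sun [2] introduced the double-proximal augmented Lagrangian method (DP-ALM). They proved convergence for $\gamma\in(0,2)$ and $\tau>(2+\gamma)/4$, and showed on the scalar equation $x=0$ that this bound cannot be lowered. He, Ma and Yuan [9] had found the same bound for the proximal ALM. The appendix of [2] treats (1) by updating all blocks in parallel, under the condition $\tau>p(2+\gamma)/4$.

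For the primal-dual hybrid gradient method (PDHG), the corresponding improvement enlarges the classical bound on the product of stepsizes by the factor $4/3$ [8, 12]. Banert, Upadhyaya and Giselsson [3] obtained the sharp factor $4/(1+2\vartheta)$ for extrapolation parameters $\vartheta>1/2$. Upadhyaya [15] proved that every $\vartheta\in(0,1/2]$ is also admissible with small enough steps.

Randomized block versions include the stochastic PDHG (SPDHG) of Chambolle, Ehrhardt, Richtárik and Schönlieb [5], the coordinate method of Luke and Malitsky [13], and the method of Gao, Xu and Zhang [6]. Almost sure convergence of the iterates is established in [1, 7, 13], and a doubly stochastic variant is studied in [16]. For merely convex problems and in the notation below, the conditions of [1, 5, 7, 13] read $\gamma=1/p$ and $\tau>1$. We know of no randomized analogue of the factor $4/3$, and of no matching divergence result.

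### 1.3 The algorithm and contributions

The subproblem for block $i$ in [2] involves neither $b$ nor the other blocks, so one can solve a single subproblem per iteration and keep the dual update. Let $i_0,i_1,\dots$ be independent and uniform on $\{1,\dots,p\}$. With $i=i_k$, the randomized DP-ALM is

$$\left\{\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\Big\{\theta_i(x_i)-\langle\lambda^k,A_ix_i\rangle+\frac{\tau\beta}2\|A_i(x_i-x_i^k)\|^2+\frac\tau2\|x_i-x_i^k\|_{D_i}^2\Big\},\\
x_j^{k+1}&=x_j^k\quad(j\ne i),\\
\lambda^{k+1}&=\lambda^k-\beta\big[\gamma(Ax^{k+1}-b)+A(x^{k+1}-x^k)\big].
\end{aligned}\right.\tag{2}$$

Here $\beta,\gamma,\tau,r_i>0$, $r_i\ge\beta\|A_i\|^2$, $D_i=r_i\mathbf I-\beta A_i^\top A_i$ and $\|u\|_{D_i}^2=u^\top D_iu$. The two proximal terms add up to $\frac{\tau r_i}2\|x_i-x_i^k\|^2$. We assume $\partial\theta(x^0)\neq\emptyset$.

Our question is what replaces the optimal bound $(2+\gamma)/4$ for (2), and which dual stepsizes remain admissible. Define

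$$N=\frac1\gamma+\frac12,\qquad
\tau_*=\begin{cases}\dfrac{2+\gamma}{4-2(p-1)\gamma}=\dfrac N{2N-p},&\gamma<\dfrac2{p-1},\\[2mm]+\infty,&\text{otherwise.}\end{cases}\tag{3}$$

Note that $\gamma\le\frac2{2p-1}$ means $N\ge p$, and $\gamma<\frac2{p-1}$ means $N>p/2$. We consider three conditions.

- **(C1)** $\gamma\le\frac2{2p-1}$ and $\tau>\tau_*$.
- **(C2)** $\gamma<\frac2{p-1}$, $\tau>\tau_*$, and every $\theta_i$ is a convex quadratic function.
- **(C3)** $\frac2{2p-1}<\gamma<\frac2{p-1}$ and, for some $\alpha\in(0,N-p/2)$,
$$\tau>\max\Big\{\frac{N+\alpha/\gamma+6p^2\gamma(p-N+\alpha)^2/\alpha}{2N-2\alpha-p},\ \ \frac12+\gamma\Big(\frac12+\alpha\Big)^2\Big\}.$$

The contributions are as follows.

♣ **Improved convergence condition.** Under any of (C1)–(C3), the iterates converge almost surely to a saddle point, with an $\mathcal O(1/T)$ ergodic rate in expectation (Theorems 1 and 2).

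♣ **Almost sure divergence below $\tau_*$.** For every $\tau<\tau_*$ there is a nonsingular linear system on which (2) diverges exponentially with probability one, from an open set of starting points (Theorem 3). Thus $\tau_*$ is the optimal lower bound for convex objectives when $\gamma\le\frac2{2p-1}$, and for quadratic objectives when $\gamma<\frac2{p-1}$.

♣ **Exact range of the dual stepsize.** A proximal parameter that gives almost sure convergence on all problems (1) exists if and only if $\gamma<\frac2{p-1}$ (Corollary 1).

### 1.4 Connections with stochastic primal-dual methods

Apply SPDHG to (1), sampling one block $x_i$ uniformly. Let $t_i$ be the block stepsizes, $\sigma$ the multiplier stepsize and $\vartheta>0$ the extrapolation parameter. The multiplier update is $\lambda^{k+1}=\lambda^k-\sigma(e^{k+1}+p\vartheta\Delta e^k)$. This is (2) with $\beta=p\vartheta\sigma$, $\gamma=1/(p\vartheta)$ and $\tau r_i=1/t_i$. Condition (C1) becomes

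$$\vartheta\ge1-\frac1{2p},\qquad p\,\sigma t_i\|A_i\|^2<\frac{2(2p\vartheta+1-p)}{\vartheta(2p\vartheta+1)}\quad\text{for all }i .$$

- For $\vartheta=1$, the bound is $\frac{2p+2}{2p+1}$ instead of the standard value $1$. By Theorem 3 no larger constant is valid, so the deterministic constant $4/3$ fails for every $p\ge2$.
- Putting $p=1$ in the formula gives the bound $4/(1+2\vartheta)$ of [3].
- If $\vartheta\le\frac12-\frac1{2p}$, then $\tau_*=\infty$. No stepsizes chosen from the norms $\|A_i\|$ alone can then guarantee convergence, in contrast with the deterministic result [15].

## 2 Technical preliminaries

This section gives two inequalities for the primal step and one identity for the dual step. Fix $w^*\in\Omega^*$.

### 2.1 Variational characterization

Let $\Theta(x)=\sum_i\Theta_i(x_i)$, where

$$\Theta_i(x_i)=\theta_i(x_i)-\theta_i(x_i^*)-\langle A_i^\top\lambda^*,x_i-x_i^*\rangle\ge0 .$$

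Let $\hat x^k$ collect the solutions of all $p$ subproblems at iteration $k$, and put $d^k=\hat x^k-x^k$. Their optimality conditions are

$$A_i^\top(\lambda^k-\lambda^*)-\tau r_id_i^k\in\partial\Theta_i(\hat x_i^k).\tag{4}$$

Since only one block moves and $r_i\ge\beta\|A_i\|^2$, we have

$$\beta\|\Delta e^k\|^2\le\|\Delta x^k\|_r^2,\qquad \beta\|e^k\|^2\le p\|x^k-x^*\|_r^2 .\tag{5}$$

**Lemma 1** *The iterates of (2) satisfy*

$$\mathbb E_k\Delta\Big[\frac{p\tau}2\|x^k-x^*\|_r^2+p\,\Theta(x^k)\Big]\le-\Theta(x^k)+\mathbb E_k\Big[\langle\lambda^k-\lambda^*,e^k+p\Delta e^k\rangle-\frac{p\tau}2\|\Delta x^k\|_r^2\Big],\tag{6}$$

$$\Delta\Theta(x^k)\le\langle\lambda^k-\lambda^*,\Delta e^k\rangle-\tau\|\Delta x^k\|_r^2.\tag{7}$$

**Proof.** Testing (4) at $x_i^*$ and summing over $i$ gives

$$\Theta(\hat x^k)\le\langle\lambda^k-\lambda^*,e^k+Ad^k\rangle-\tau\langle d^k,\hat x^k-x^*\rangle_r .$$

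By separability,

$$p\,\mathbb E_k\Delta\Theta(x^k)=\Theta(\hat x^k)-\Theta(x^k),\qquad p\,\mathbb E_k\Delta e^k=Ad^k,\qquad p\,\mathbb E_k\|\Delta x^k\|_r^2=\|d^k\|_r^2,$$

$$\frac p2\,\mathbb E_k\Delta\|x^k-x^*\|_r^2=\langle d^k,\hat x^k-x^*\rangle_r-\frac12\|d^k\|_r^2 .$$

These relations give (6). Testing (4) for $i=i_k$ at $x_i^k$ gives (7). ■

### 2.2 A dual energy and its properties

Define

$$\Lambda^k=\frac1{2\beta\gamma}\|\lambda^k-\lambda^*\|^2+\frac12\langle\lambda^k-\lambda^*,e^k\rangle-\frac\beta4\|e^k\|^2 .$$

**Lemma 2** *Any sequences with $\Delta\lambda^k=-\beta(\gamma e^{k+1}+\Delta e^k)$ satisfy*

$$\Delta\Lambda^k=-\langle\lambda^k-\lambda^*,e^k+N\Delta e^k\rangle+\frac{\beta N}2\|\Delta e^k\|^2.\tag{8}$$

**Proof.** Put $\mu^k=\lambda^k-\lambda^*+\frac{\beta\gamma}2e^k$. Then

$$\Delta\mu^k=-\beta\gamma(e^k+N\Delta e^k),\qquad \Lambda^k=\frac1{2\beta\gamma}\|\mu^k\|^2-\frac{\beta\gamma N}4\|e^k\|^2 .$$

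Omitting the index $k$, we obtain

$$\Delta\Lambda=-\langle\lambda-\lambda^*,e+N\Delta e\rangle+\frac{\beta\gamma N}2\langle\Delta e,e+N\Delta e\rangle-\frac{\beta\gamma N}4\big(2\langle e,\Delta e\rangle+\|\Delta e\|^2\big).$$

The terms in $\langle e,\Delta e\rangle$ cancel, and $\gamma(N-\frac12)=1$. ■

For $\alpha\ge0$, let

$$Q_\alpha^k=\frac{p\tau}2\|x^k-x^*\|_r^2+\Lambda^k+\alpha\langle\lambda^k-\lambda^*,e^k\rangle .$$

Completing the square and using (5) gives

$$Q_\alpha^k\ge\frac p2\Big[\tau-\frac12-\gamma\Big(\frac12+\alpha\Big)^2\Big]\|x^k-x^*\|_r^2+\frac1{2\beta\gamma}\Big\|\lambda^k-\lambda^*+\beta\gamma\Big(\frac12+\alpha\Big)e^k\Big\|^2.\tag{9}$$

When the bracket is positive, $Q_\alpha^k$ therefore dominates a positive multiple of $\|w^k-w^*\|^2$. The bracket is positive under (C3). It is also positive for $\alpha=0$ and $\tau>\tau_*$, because $\tau_*>(2+\gamma)/4$.

## 3 Convergence analysis

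### 3.1 Global convergence

The objective gap appears in the Lyapunov function as in [1, 5]. The use of subgradient inequalities between consecutive iterates, in both directions, follows the deterministic analyses [3, 15].

**Lemma 3** *Assume (C1), (C2) or (C3), and put $\alpha=0$ in the first two cases. There are $c>0$ and adapted random variables $R^k\ge0$, not depending on the choice of $w^*$, such that $V^k=Q_\alpha^k+(N-\alpha)\Theta(x^k)+R^k$ satisfies*

$$V^k\ge c\|w^k-w^*\|^2,\qquad\mathbb E_kV^{k+1}\le V^k-c\big(\Theta(x^k)+\|d^k\|_r^2\big).\tag{10}$$

**Proof.** The first inequality follows from (9). We prove the second in each case.

*Case (C1).* Take $R^k=0$. Add (6), (8) and $N-p\ge0$ times (7). The terms containing $\lambda^k-\lambda^*$ cancel, and (5) gives

$$\mathbb E_k\Delta V^k\le-\Theta(x^k)-\frac{2N-p}2(\tau-\tau_*)\,\mathbb E_k\|\Delta x^k\|_r^2.\tag{11}$$

*Case (C2).* We may assume $p/2<N<p$, and we again take $R^k=0$. Now $\Theta(x)=\frac12\|x-x^*\|_C^2$ for a block-diagonal matrix $C\succeq0$. Inequalities (6) and (7) become equalities after subtracting $\Theta(\hat x^k)$ and $\frac12\|\Delta x^k\|_C^2$, respectively, from their right-hand sides. So the same combination is allowed. It yields (11) with $-\Theta(x^k)$ replaced by

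$$-\Theta(x^k)-\Theta(\hat x^k)+\frac{p-N}{2p}\|d^k\|_C^2\le-\frac{2N-p}p\big(\Theta(x^k)+\Theta(\hat x^k)\big).$$

Here we used $\|d^k\|_C^2\le4\Theta(x^k)+4\Theta(\hat x^k)$.

*Case (C3).* We keep track of the last subgradient of each block. Put $\ell_i^0=0$, and choose $u_i^0$ so that

$$A_i^\top(\lambda^k-\ell_i^k)-\tau r_iu_i^k\in\partial\theta_i(x_i^k)\tag{12}$$

holds for $k=0$. For $i=i_k$, set $(u_i^{k+1},\ell_i^{k+1})=(\Delta x_i^k,\Delta\lambda^k)$. For $j\ne i_k$, set $(u_j^{k+1},\ell_j^{k+1})=(u_j^k,\ell_j^k+\Delta\lambda^k)$. Then (12) holds for all $k$.

Test (12) for $i=i_k$ at $x_i^{k+1}$, and use $2\langle u_i^k,\Delta x_i^k\rangle\le\|u_i^k\|^2+\|\Delta x_i^k\|^2$. This gives

$$\Delta\Big[\frac\tau2\|u^k\|_r^2-\Theta(x^k)\Big]\le-\langle\lambda^k-\lambda^*,\Delta e^k\rangle+\langle\ell_{i_k}^k,\Delta e^k\rangle+\tau\|\Delta x^k\|_r^2.\tag{13}$$

Since $\beta\gamma e^{k+1}=-\Delta\lambda^k-\beta\Delta e^k$, we also have

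$$\begin{aligned}\Delta\langle\lambda^k-\lambda^*,e^k\rangle&=\langle\lambda^k-\lambda^*,\Delta e^k\rangle+\langle\Delta\lambda^k,e^{k+1}\rangle\\&\le\langle\lambda^k-\lambda^*,\Delta e^k\rangle-\frac{\|\Delta\lambda^k\|^2}{2\beta\gamma}+\frac\beta{2\gamma}\|\Delta e^k\|^2.\end{aligned}\tag{14}$$

Let $P^k=\sum_i\|\ell_i^k\|^2$. Each $\ell_i^k$ is discarded with probability $1/p$. The bound $\|\ell+\Delta\lambda\|^2\le(1+\frac1{2p})\|\ell\|^2+(1+2p)\|\Delta\lambda\|^2$ therefore gives

$$\mathbb E_k\Delta P^k\le-\frac{P^k}{2p}+3p^2\,\mathbb E_k\|\Delta\lambda^k\|^2.\tag{15}$$

Set

$$\rho=p-N+\alpha>0,\qquad \zeta=\frac\alpha{6p^2\beta\gamma},\qquad R^k=\frac{\rho\tau}2\|u^k\|_r^2+\zeta P^k .$$

Add (6), (8), $\rho$ times (13), $\alpha$ times (14) and $\zeta$ times (15). The terms containing $\lambda^k-\lambda^*$ or $\|\Delta\lambda^k\|^2$ cancel. Moreover,

$$\rho\,\mathbb E_k\langle\ell_{i_k}^k,\Delta e^k\rangle\le\frac{\zeta P^k}{2p}+\frac{\rho^2}{2\zeta}\,\mathbb E_k\|\Delta e^k\|^2 .$$

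With (5), we arrive at

$$\mathbb E_k\Delta V^k\le-\Theta(x^k)-\Big[\tau\Big(N-\alpha-\frac p2\Big)-\frac N2-\frac\alpha{2\gamma}-\frac{3p^2\gamma\rho^2}\alpha\Big]\mathbb E_k\|\Delta x^k\|_r^2 .$$

The bracket is positive by (C3). ■

**Theorem 1** *Under (C1), (C2) or (C3), the sequence $\{w^k\}$ generated by (2) converges almost surely to a point of $\Omega^*$.*

**Proof.** Apply the convergence theorem for nonnegative supermartingales to (10). Almost surely, $V^k$ converges, $\{w^k\}$ is bounded, $\Theta(x^k)\to0$ and $d^k\to0$. In particular $\Delta e^k\to0$. Summing the dual update gives

$$\beta\gamma\sum_{j=1}^Te^{k+j}=\lambda^k-\lambda^{k+T}+\beta(e^k-e^{k+T}).\tag{16}$$

The right-hand side is bounded uniformly in $k$ and $T$. Hence $\limsup_k\|e^k\|=\mathcal O(1/T)$ for every $T$, so $e^k\to0$. By (4) and the closedness of the graph of $\partial\theta$, every cluster point of $\{w^k\}$ lies in $\Omega^*$.

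Let $\|w\|_H^2=p\tau\|x\|_r^2+\|\lambda\|^2/(\beta\gamma)$. We have shown that $\frac12\|w^k-w^*\|_H^2+R^k$ converges almost surely for each fixed $w^*\in\Omega^*$. Choose finitely many saddle points that affinely span $\Omega^*$. Taking differences shows that $\langle w^k,w^*-w^{**}\rangle_H$ converges for any two of them. Thus the $H$-orthogonal projection of $w^k$ onto the affine hull of $\Omega^*$ converges almost surely, and the cluster point is unique. ■

### 3.2 Ergodic convergence rate

**Theorem 2** *Under (C1), (C2) or (C3), the average $\bar x^T=\frac1T\sum_{k=1}^Tx^k$ satisfies*

$$\mathbb E\|A\bar x^T-b\|=\mathcal O(1/T),\qquad\mathbb E|\theta(\bar x^T)-\theta(x^*)|=\mathcal O(1/T).$$

**Proof.** By (10), both $\mathbb E\|w^T-w^*\|^2$ and $\sum_k\mathbb E\Theta(x^k)$ are at most $V^0/c$. The first estimate follows from (16) with $k=0$. Convexity gives $\mathbb E\Theta(\bar x^T)\le V^0/(cT)$. The second estimate then follows from $\theta(x)-\theta(x^*)=\Theta(x)+\langle\lambda^*,Ax-b\rangle$. ■

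## 4 Optimality of the formula (3)

Throughout this section, $\gamma>0$ and $0<\tau<\tau_*$ are fixed.

Growth of second moments would not prove divergence, because it can be caused by rare sample paths. We need a positive drift for the logarithm of the energy, and random fluctuations reduce that drift. We therefore construct a system with many slowly oscillating modes. The sampling noise spreads the energy among them, which makes this reduction arbitrarily small.

Averaging over oscillation phases is a classical technique [10], used for Lyapunov exponents in [14], for example. The way in which exchange among many components prevents concentration is reminiscent of the model in [4].

### 4.1 A scalar recursion

For $g>0$ and an input sequence $\{n_t\}$, consider

$$y_{t+1}=y_t+f_t+n_t,\qquad f_{t+1}=f_t-g(\gamma y_{t+1}+y_{t+1}-y_t).\tag{17}$$

Let $h_t(g)$ be the value of $f_t$ when $y_0=f_0=0$, $n_0=1$ and $n_t=0$ for $t\ge1$. Thus $h_1(g)=-(1+\gamma)g$.

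**Lemma 4** *If $0<g<2-1/N$, then (17) is exponentially stable and*

$$1+\sum_{t\ge1}h_t(g)^2=\frac{2N}{2N-1-gN}.$$

**Proof.** Note that $2-1/N=4/(2+\gamma)$. The characteristic polynomial is $\mu^2-(2-g-g\gamma)\mu+1-g$. It is positive at $\mu=\pm1$, and $|1-g|<1$, so both roots lie in the open unit disc.

For the stated input, let $S=\sum_{t\ge0}(\Delta y_t)^2=1+\sum_th_t(g)^2$. Then

$$\sum_tf_t\Delta y_t=S-1,\qquad \sum_tf_ty_t=\sum_ty_t\Delta y_t=-S/2 .$$

Apply Lemma 2 with $(\beta,\lambda,e,\lambda^*)=(g,f,y,0)$ and sum over $t$. This gives $0=S/2-N(S-1)+gNS/2$. ■

Since $p\ge2$ and $\tau<\tau_*$, we can choose $g_1,g_2$ with

$$\max\{0,2-p/N\}<g_1<g_2<\min\{1/\tau,\ 2-1/N\}.$$

Put $\Gamma=\operatorname{diag}(g_1,g_2)$ and $h_t(\Gamma)=\operatorname{diag}(h_t(g_1),h_t(g_2))$. Lemma 4 gives

$$(p-1)\Big(1+\sum_{t\ge1}h_t(g)^2\Big)>2N\qquad\text{for }g=g_1,g_2.\tag{18}$$

### 4.2 A test function

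Let $c_i$ be the orthogonal projection of the $i$-th unit vector of $\mathbb R^p$ onto $\mathbf 1^\perp$. Then $\sum_ic_i=0$, $\|c_i\|^2=1-1/p$, and $\sum_ic_ic_i^\top=\mathbf I$ on $\mathbf 1^\perp$.

On $\mathcal U=\mathbf 1^\perp\otimes\mathbb R^2$, consider the list $\mathcal B$ of operators

$$p^{-1/2}(c_ic_i^\top-\mathbf I/p)\otimes\mathbf I\quad(i\le p),\qquad p^{-1}c_ic_{i'}^\top\otimes h_t(\Gamma)\quad(i,i'\le p,\ t\ge1).\tag{19}$$

They will describe the covariance of the sampling noise. The sum $\bar\sigma=\sum_{B\in\mathcal B}\|B\|^2$ is finite. With $\overline{\operatorname{tr}}=\operatorname{tr}/\dim\mathcal U$, put

$$k_1=\sum_{B}\overline{\operatorname{tr}}(B^\top B)=\frac1{p^2}\Big[p-2+\frac{p-1}2\sum_{t\ge1}\big(h_t(g_1)^2+h_t(g_2)^2\big)\Big],\qquad k_0=\sum_B(\overline{\operatorname{tr}}\,B)^2 .$$

By (18), $p^2k_1>2N-1=2/\gamma$. The operator $c_ic_i^\top\otimes h_1(\Gamma)$ is not a multiple of the identity, so the Cauchy–Schwarz inequality gives $k_1>k_0$. Hence

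$$\delta:=\frac{k_1}2-\frac1{p^2\gamma}>0,\qquad\chi:=\frac{k_1-k_0}2>0.$$

For an integer $M$, let $\mathcal N=\mathcal U\otimes\mathbb R^M$, and let operators $B$ on $\mathcal U$ act on $\mathcal N$ as $B\otimes\mathbf I$. Take an orthonormal basis $v_1,\dots,v_\nu$ of $\mathcal N$ and numbers $\omega_j>0$. For $a\in(0,\infty)^\nu$, define

$$K_{jl}=\sum_B\langle v_j,Bv_l\rangle^2,\quad\kappa_j=\omega_j^2\Big(\frac{K_{jj}}2-\frac1{p^2\gamma}\Big),\quad\sigma_j=\frac{\omega_j^2K_{jj}}4,\quad J_j=\frac12\sum_{l\ne j}K_{jl}\omega_l^2a_l,$$

$$\mathcal L\Phi(a)=\sum_j\big[(\kappa_ja_j+J_j)\,\partial_j\Phi+(J_ja_j+\sigma_ja_j^2)\,\partial_j^2\Phi\big].\tag{20}$$

**Lemma 5** *One can choose $M$, the basis, rationally independent $\omega_1,\dots,\omega_\nu$ and a function $\Phi$ such that:*

1. *$F(z)=\Phi(|z_1|^2,\dots,|z_\nu|^2)$ is $C^2$ on $\mathbb C^\nu\setminus\{0\}$, and $F(z)-\log\|z\|^2$ is homogeneous of degree zero;*
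2. *$\mathcal L\Phi\ge\delta/2$ on $(0,\infty)^\nu$.*

**Proof.** Let $\eta\in(0,1)$. We claim that for large $M$ there is a basis with

$$|\langle v_j,Bv_j\rangle-\overline{\operatorname{tr}}\,B|\le\eta\|B\|,\qquad|\langle v_j,Bv_l\rangle|\le\eta\|B\|\quad(j\ne l)\tag{21}$$

for all operators $B$ on $\mathcal U$.

We use Lévy's inequality [11]: a 1-Lipschitz function of a uniform unit vector in $\mathbb R^\nu$ deviates from its mean by more than $s$ with probability at most $2e^{-c\nu s^2}$, where $c>0$ is absolute. Choose the basis from the Haar measure. Then $\langle v_j,Bv_j\rangle$ is $2\|B\|$-Lipschitz in $v_j$, with mean $\overline{\operatorname{tr}}\,B$. Given $v_l$, the vector $v_j$ is uniform on the unit sphere of $v_l^\perp$, and $\langle v_j,Bv_l\rangle$ is $\|B\|$-Lipschitz with mean zero. A union bound over the $\nu^2$ pairs and over a fixed finite basis of operators on $\mathcal U$ proves the claim.

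Choose rationally independent $\omega_j\in[1,1+\eta]$. For $q\in(1,\frac32]$, let

$$W=\sum_ja_j,\qquad I=\sum_j(a_j/W)^q\le1 .$$

Both $\mathcal L\log W$ and $\mathcal LI$ are homogeneous of degree zero, so we evaluate them at $W=1$. Apply (21) to each $B\in\mathcal B$ and to $\sum_BB^\top B$. With constants independent of $M$ and $a$, we get

$$K_{jj}=k_0+\mathcal O(\eta),\qquad \sum_jK_{jl}=k_1+\mathcal O(\eta),\qquad K_{jl}=\mathcal O(\eta^2)\quad(j\ne l).$$

Consequently,

$$\kappa_j=\delta-\chi+\mathcal O(\eta),\qquad0\le\sigma_j\le\bar\sigma,\qquad 0\le J_j=\mathcal O(\eta^2),\qquad\sum_jJ_j=\chi+\mathcal O(\eta).$$

Since $\sum_ja_j^2\le I$, it follows that

$$\mathcal L\log W\ge\delta-\bar\sigma I-\mathcal O(\eta).\tag{22}$$

Next,

$$\partial_jI=q(a_j^{q-1}-I),\qquad\partial_j^2I=q(q-1)a_j^{q-2}-2q^2a_j^{q-1}+q(q+1)I .$$

We bound the three kinds of terms in $\mathcal LI$.

- Since $\sum_ja_j\partial_jI=0$ and $|\partial_jI|\le q$, we have $\sum_j\kappa_ja_j\partial_jI=\mathcal O(\eta)$.
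- Hölder's inequality gives $\sum_jJ_ja_j^{q-1}\le(\sum_jJ_ja_j)^{q-1}(\sum_jJ_j)^{2-q}=\mathcal O(\eta^{2(q-1)})$. Hence
$$\sum_jJ_j(\partial_jI+a_j\partial_j^2I)\le-q\chi I+\mathcal O(\eta^{2(q-1)}).$$
- We have $q(q+1)I\le2q^2$, $1-a_j^{q-1}\le(q-1)\log(1/a_j)$ and $a_j^{2-q}\log(1/a_j)\le1$. Hence
$$a_j^2\partial_j^2I\le q(q-1)a_j^q+2q^2a_j^2(1-a_j^{q-1})\le6(q-1)a_j^q .$$

Fix $q$ with $6\bar\sigma(q-1)\le\chi/2$. Then

$$\mathcal LI\le-\frac\chi2I+\mathcal O(\eta^{2(q-1)}).\tag{23}$$

Take $\Phi=\log W-(2\bar\sigma/\chi)I$. By (22) and (23), $\mathcal L\Phi\ge\delta/2$ for small $\eta$. Property 1 holds because $2q>2$. ■

These choices are now fixed, and the constants below may depend on them.

### 4.3 The linear system

Take $\theta=0$, $b=0$ and $\beta=r_i=1$. Put $G=A^\top A/\tau$, and let $\Pi_i$ be the coordinate projection onto block $i$. Then $d^k=A^\top\lambda^k/\tau$, and (2) becomes

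$$x^{k+1}=x^k+\Pi_{i_k}d^k,\qquad d^{k+1}=d^k-G(\gamma x^{k+1}+\Delta x^k).\tag{24}$$

Let every block be $\mathbb R^2\otimes\mathbb R^M$, so that $\mathcal N=\{x:\sum_ix_i=0\}$. For small $\varepsilon>0$, define

$$G=\mathbf 1\mathbf 1^\top\otimes\Gamma\otimes\mathbf I+\frac{\varepsilon^2}{p\gamma}\sum_j\omega_j^2v_jv_j^\top,\qquad A=(\tau G)^{1/2}.\tag{25}$$

The matrix $G$ is positive definite, and $\|A_i\|^2=\tau g_2+\mathcal O(\varepsilon^2)<1$. We split (24) into fast and slow variables.

*Fast variables.* Put $y=\sum_ix_i$, $f=\frac1p\sum_id_i$ and $s=d-\mathbf 1\otimes f\in\mathcal N$. By (24), $(y^k,f^k)$ obeys (17) with $\Gamma\otimes\mathbf I$ in place of $g$. The input is $s^k_{i_k}$, the $i_k$-th block of $s^k$.

*Slow variables.* Put

$$X_j=\langle v_j,x\rangle,\qquad Y_j=\frac{\langle v_j,s\rangle}{\varepsilon\omega_j},\qquad\varphi_j=\frac{\varepsilon\omega_j}p,\qquad\xi_j^k=\langle v_j,\Pi_{i_k}d^k-d^k/p\rangle .$$

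Then $\mathbb E_k\xi_j^k=0$, and (24) gives

$$\Delta X_j^k=\varphi_jY_j^k+\xi_j^k,\qquad\Delta Y_j^k=-\varphi_jX_j^k-\varphi_j(1+1/\gamma)(\varphi_jY_j^k+\xi_j^k).$$

Without the noise, this map has determinant $1-\varphi_j^2/\gamma$ and a nonreal eigenvalue $\mu_j=1-\mathrm i\varphi_j+\mathcal O(\varepsilon^2)$. The associated coordinate

$$z_j=X_j+\frac{1-\mu_j}{\varphi_j}Y_j=X_j+(\mathrm i+\mathcal O(\varepsilon))Y_j$$

satisfies

$$z_j^{k+1}=\mu_jz_j^k+(1+\mathcal O(\varepsilon))\,\xi_j^k,\qquad|\mu_j|^2=1-\frac{\varepsilon^2\omega_j^2}{p^2\gamma}.\tag{26}$$

The coefficient of $\xi_j^k$ is deterministic. The map $(x,\lambda)\mapsto(y,f,z)$ is a real linear isomorphism.

*An invariant cone.* By Lemma 4, there are a norm $\|\cdot\|_*$ and constants $\varrho\in(0,1)$ and $C_1>0$, all independent of $\varepsilon$, such that

$$\|(y^{k+1},f^{k+1})\|_*\le\varrho\|(y^k,f^k)\|_*+C_1\varepsilon\|z^k\| .$$

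With $C_2=2C_1/(1-\varrho)$, define the nonempty open cone

$$\mathcal C=\big\{(x,\lambda):\|(y,f)\|_*<C_2\varepsilon\|z\|\big\}.$$

If $w^k\in\mathcal C$, then $d^k$, $\xi^k$ and $\Delta z^k$ are $\mathcal O(\varepsilon\|z^k\|)$ for every choice of $i_k$. Since $\varrho C_2+C_1<C_2$, the cone is invariant along every sample path when $\varepsilon$ is small.

### 4.4 Almost sure divergence

**Lemma 6** *For sufficiently small $\varepsilon$, there are an integer $T$ and $c>0$ such that $\mathbb EF(z^T)\ge F(z^0)+c$ for every $w^0\in\mathcal C$.*

**Proof.** By homogeneity, assume $\|z^0\|=1$. Fix $L>0$, to be chosen below, and let $T=\lceil L/\varepsilon\rceil$. All limits are taken as $\varepsilon\to0$, uniformly in $w^0$ and $k\le T$. On this horizon, $z^k$ stays in a fixed compact subset of $\mathbb C^\nu\setminus\{0\}$, and $d^k/\varepsilon$ is bounded.

Identify $\mathcal N$ with $\mathbb R^\nu$ through the basis $\{v_j\}$, and let $F''$ be the Hessian of $F$ with respect to $\operatorname{Re}z$. Write $a_j=|z_j|^2$. Expand $F(z^{k+1})$ about $(\mu_jz_j^k)_j$ using (26). The linear term has conditional mean zero, and $F$ does not depend on the phases of the $z_j$. Hence

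$$\mathbb E_k\Delta F(z^k)=-\frac{\varepsilon^2}{p^2\gamma}\sum_j\omega_j^2a_j^k\,\partial_j\Phi(a^k)+\frac12\mathbb E_k\langle\xi^k,F''(z^k)\xi^k\rangle+o(\varepsilon^2).\tag{27}$$

*Step 1: the covariance of the noise.* Define

$$\tilde z_j(u)=e^{-\mathrm i\omega_ju/p}z_j^0,\qquad U(z)=\sum_j\omega_j(\operatorname{Im}z_j)v_j .$$

The noise terms in (26) are martingale differences of size $\mathcal O(\varepsilon)$. Their total contribution to $z^k$ has second moment $\mathcal O(k\varepsilon^2)=\mathcal O(\varepsilon)$. Therefore, in mean square,

$$z^k=\tilde z(k\varepsilon)+o(1),\qquad s^k/\varepsilon=U(\tilde z(k\varepsilon))+o(1).$$

Write $U$ for the deterministic vector $U(\tilde z(k\varepsilon))$. Its $i$-th block is $U_i=(c_i^\top\otimes\mathbf I)U$. Solving the fast recursion gives, in mean square,

$$\frac{f^k}\varepsilon=\sum_{t=1}^kh_t(\Gamma)\frac{s^{k-t}_{i_{k-t}}}\varepsilon+\mathcal O(\varrho^k)=\sum_{t=1}^kh_t(\Gamma)U_{i_{k-t}}+\mathcal O(\varrho^k)+o(1).$$

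Here we used $\|h_t(\Gamma)\|=\mathcal O(\varrho^t)$ and $\|\tilde z((k-t)\varepsilon)-\tilde z(k\varepsilon)\|=\mathcal O(t\varepsilon)$.

The projection of $\Pi_id-d/p$ onto $\mathcal N$ is $c_i\otimes(s_i+f)-s/p$. Thus, with $i=i_k$,

$$\frac{\xi^k}\varepsilon=\big((c_ic_i^\top-\mathbf I/p)\otimes\mathbf I\big)U+\sum_{t=1}^k\big(c_ic_{i_{k-t}}^\top\otimes h_t(\Gamma)\big)U+\mathcal O(\varrho^k)+o(1).$$

The vectors $c_{i_0},\dots,c_{i_k}$ are independent with mean zero, so the cross moments of distinct summands vanish. By (19),

$$\varepsilon^{-2}\,\mathbb E[\xi^k(\xi^k)^\top]=\sum_{B\in\mathcal B}(BU)(BU)^\top+\mathcal O(\varrho^k)+o(1).$$

Since $\xi^k/\varepsilon$ is bounded and $F''$ is continuous, we may replace $z^k$ by $\tilde z(k\varepsilon)$ in the expectation of (27). Summing over $k<T$ yields

$$\mathbb EF(z^T)-F(z^0)=\varepsilon\Big(\int_0^L\Psi(\tilde z(u))\,du+o(1)\Big),\tag{28}$$

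where $\Psi$ is the following continuous function on the unit sphere:

$$\Psi(z)=-\frac1{p^2\gamma}\sum_j\omega_j^2a_j\,\partial_j\Phi(a)+\frac12\sum_{B\in\mathcal B}\langle BU(z),F''(z)BU(z)\rangle .$$

*Step 2: averaging over the phases.* The $\omega_j$ are rationally independent. So, as $L\to\infty$, the time average $L^{-1}\int_0^L\Psi(\tilde z(u))\,du$ converges to the average of $\Psi$ over independent uniform phases, with $a_j=|z_j^0|^2$ fixed. The convergence is uniform in $z^0$. Indeed, this is immediate for monomials in $z$ and its conjugate, and the Stone–Weierstrass theorem extends it to $\Psi$.

Suppose that all $a_j>0$, and in this step write $z_j=X_j+\mathrm iY_j$. For $v\in\mathbb R^\nu$,

$$\frac12\langle v,F''(z)v\rangle=\sum_j\partial_j\Phi\,\langle v_j,v\rangle^2+2\sum_{j,l}\partial_j\partial_l\Phi\,X_jX_l\langle v_j,v\rangle\langle v_l,v\rangle .$$

For $v=BU(z)$, we have $\langle v_j,v\rangle=\sum_l\langle v_j,Bv_l\rangle\omega_lY_l$. The terms with $j\ne l$ in the double sum are odd in $X_j$, so they average to zero. So do the terms containing a product of two distinct $Y$-variables.

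The phase averages of $Y_l^2$, of $X_j^2Y_l^2$ with $j\ne l$, and of $X_j^2Y_j^2$ are $a_l/2$, $a_ja_l/4$ and $a_j^2/8$, respectively. Substituting these values shows that the phase average of $\Psi$ is exactly $\mathcal L\Phi(a)$. By Lemma 5 it is at least $\delta/2$. By continuity, this bound persists when some $a_j$ vanish.

Choose $L$ so that the integral in (28) is at least $L\delta/4$ for all $z^0$. Then choose $\varepsilon$ so small that the right-hand side of (28) is at least $\varepsilon L\delta/8$. ■

**Theorem 3** *Let $p\ge2$, let $\beta,\gamma,r_1,\dots,r_p>0$, and let $0<\tau<\tau_*$. There is a nonsingular matrix $A=(A_1,\dots,A_p)$ with $\beta\|A_i\|^2=r_i$ that has the following property. For $\theta=0$, $b=0$ and every $w^0$ in a nonempty open cone, the iterates of (2) satisfy*

$$\liminf_{k\to\infty}\frac1k\log\|w^k\|>0\qquad\text{almost surely.}$$

**Proof.** Replacing $(x_i,\lambda,A_i)$ by $(\sqrt{r_i}\,x_i,\ \lambda/\sqrt\beta,\ \sqrt{\beta/r_i}\,A_i)$ reduces the statement to the case $\beta=r_i=1$. Take $A$ from (25), with $\varepsilon$ as in Lemma 6, and let $w^0\in\mathcal C$.

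Along every path, the increments $F(z^{(l+1)T})-F(z^{lT})$ are bounded by a constant. By Lemma 6 and the invariance of $\mathcal C$, their conditional means are at least $c$. The strong law for bounded martingale differences gives $\liminf_kF(z^k)/k\ge c/T$ almost surely. Since $F(z)-\log\|z\|^2$ is bounded and $z^k$ depends linearly on $w^k$, the growth assertion follows.

So far $\|A_i\|<1$. To obtain equality, append to each block one scalar variable, together with an equation setting that variable to zero. These variables decouple from the others, and the enlarged blocks have norm $1$. ■

**Corollary 1** *Let $p\ge2$ and $\gamma>0$. There is a $\tau$ for which (2) converges almost surely on every problem (1) with a saddle point, for all admissible $r_i$ and starting points, if and only if $\gamma<2/(p-1)$. If $\gamma\le2/(2p-1)$, the infimum of such $\tau$ equals $\tau_*$.*

**Proof.** If $\gamma<2/(p-1)$, then (C1) or (C3) holds for large $\tau$, and Theorem 1 applies. Otherwise $\tau_*=\infty$, and Theorem 3 applies to every $\tau$. The last assertion combines Theorem 1 under (C1) with Theorem 3. ■

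## 5 Concluding remarks

When one block is sampled uniformly, the optimal proximal bound $(2+\gamma)/4$ of DP-ALM becomes $(2+\gamma)/(4-2(p-1)\gamma)$. We have proved this for convex objectives when $\gamma\le2/(2p-1)$, and for quadratic objectives on the whole admissible range $\gamma<2/(p-1)$.

Three questions are not settled here. The first is the boundary case $\tau=\tau_*$. The second is the optimal $\tau$ for nonquadratic objectives when $2/(2p-1)<\gamma<2/(p-1)$; it lies between $\tau_*$ and the bound in (C3). The third is whether the enlarged SPDHG stepsizes remain valid for general convex-concave problems. Theorem 3 limits the stepsizes there as well, but Lemma 2 uses the linearity of the dual update.

## Appendix: a mini-batch extension

Suppose that iteration $k$ updates all blocks in a random set $S_k$. Let these sets be independent and identically distributed, with $\mathbb P(i\in S_k)=\pi>0$ for every $i$. As in [5], assume that

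$$\beta\,\mathbb E\Big\|\sum_{i\in S_k}A_iu_i\Big\|^2\le\pi\|u\|_r^2\qquad\text{for all }u.\tag{29}$$

For example, (29) holds if $|S_k|\le s$ and $r_i\ge s\beta\|A_i\|^2$.

Then Theorems 1 and 2 remain valid under (C1) or (C2), with $p$ replaced by $1/\pi$ in these conditions and in (3), and with $2/0=+\infty$. To see this, note that the expectation identities in the proof of Lemma 1 hold after the replacement, and (7) follows by summing over $i\in S_k$. The first inequality in (5) is needed only in conditional expectation, where it is (29). The second follows from (29) and Jensen's inequality, which give $\beta\pi^2\|Au\|^2\le\pi\|u\|_r^2$. The rest of the proofs is unchanged.

For $\pi=1$ and $s=p$, this recovers the parallel condition in [2]. For SPDHG on (1), where $\gamma=\pi$, it enlarges the stepsize bound associated with (29) by the factor $(2+2\pi)/(2+\pi)$. We do not claim optimality for each mini-batch distribution.
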